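# ON THE COMPUTATIONAL COMPLEXITY OF QUANTILE SENSITIVITY ESTIMATION FOR A KNOWN SIMULATION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast a quantile sensitivity can be estimated by an algorithm that is given the source code of the model. Consider piecewise linear models whose pathwise derivative has a bounded conditional second moment, and whose output density and distribution sensitivity have smoothness $s\ge1$ in the output level. Under the randomized strong exponential time hypothesis, the kernel rate $n^{-s/(2s+1)}$ has the best possible worst-case exponent, even if constants may grow polynomially with the length of the code. Hence no extension of conditional Monte Carlo or the generalized likelihood ratio method attains the rate $n^{-1/2}$ throughout this class. Under the same hypothesis and second moment conditions, finite differences are optimal in the same sense for derivatives of means. For bounded pathwise derivatives, we show that a general polynomial-time construction of either standard form of unbiased estimator, with polynomially bounded moments of some order above $s$, would count the solutions of Boolean formulas in subexponential time.

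## 1 INTRODUCTION

Service-level targets and value-at-risk limits are expressed as quantiles. Designing a system to meet them calls for the derivative of a quantile with respect to a model parameter, and this derivative usually has to be estimated by simulation.

The available estimators fall into two groups. The first group uses only the output and its pathwise derivative. It contains the batched estimator of Hong (2009) and the kernel-based (KB) estimator of Liu and Hong (2009). These are widely applicable, but with a budget of $n$ runs their usual rates are $n^{-1/3}$ and $n^{-2/5}$.

The second group uses the formulas that define the model. It contains the conditional Monte Carlo (CMC) estimator of Fu et al. (2009) and the generalized likelihood ratio (GLR) estimator of Peng et al. (2018) and Lei et al. (2018). Peng et al. (2017) placed the non-batched estimators in one framework with two forms, and obtained a central limit theorem at rate $n^{-1/2}$ for CMC and GLR under second moment conditions. The price of this rate is a separate derivation for each model. Much later work widens or automates such derivations; see Lee et al. (2018), Arya et al. (2022), L'Ecuyer et al. (2022), and Lakshtanov (2026). The natural goal is one method that reads the model and delivers the rate $n^{-1/2}$ wherever the KB estimator applies.

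Existing lower bounds do not say whether this goal can be reached. Minimax and query bounds, such as those of Stone (1980), Lam et al. (2021), and Cao et al. (2026), hide the model from the estimator, whereas CMC and GLR look inside it. Hardness results for integration (Friedman 1984) and project networks (Hagstrom 1988) do reveal the model. However, they concern exact or exponentially accurate answers and do not determine a Monte Carlo convergence rate.

We show that the goal cannot be reached under the randomized strong exponential time hypothesis (SETH), which says that exhaustive search for satisfiability cannot be improved by an exponential factor. Under second moment and smoothness conditions, we determine the optimal worst-case exponent over all algorithms that receive the source code, and it is the exponent of the KB estimator. The hard models are continuous, monotone, and convex. The same argument proves the optimality of the classical finite-difference rates for means under second moment conditions. To our knowledge, these are the first lower bounds on the rate of sensitivity estimation that allow arbitrary use of the model's structure.

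For bounded pathwise derivatives we do not determine the optimal rate. We prove instead that estimators of the two forms in Peng et al. (2017), with sufficiently high moments, cannot in general be constructed efficiently unless counting is possible in subexponential time.

Several ideas come from earlier work. Local bumps and rare large values are standard in statistical lower bounds (Stone 1980, Devroye et al. 2016). The splitting of a formula's variables into blocks follows Pătraşcu and Williams (2010). The repeated application of an algorithm to its own output is modeled on the amplification argument of Paturi and Pudlák (2010).

Section 2 formulates the problem and states the results. Section 3 gives the background and proofs, Section 4 compares the estimators on the hard model, and Section 5 concludes.

## 2 QUANTILE SENSITIVITY ESTIMATION

Let $Z(\theta)=h(X;\theta)$ be the output of a simulation with random input $X$, and let $F(x;\theta)$ be its distribution function. We consider the median $q(\theta)$ at $\theta=0$. Write $q=q(0)$, let $f$ be the density of $Z(0)$, and let $D=Z'(0)$ be the pathwise derivative. Under standard conditions (Hong 2009),

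$$q'(0)=-\frac{\partial_\theta F(q;0)}{f(q)}=\frac{g(q)}{f(q)},\qquad g(x)\doteq f(x)\,E[D\mid Z(0)=x]. \tag{1}$$

The estimators studied by Peng et al. (2017) average random functions $\Phi(X,x)$ that estimate the numerator $\partial_\theta F(x;0)$ and the denominator $f(x)$, and evaluate the ratio at the sample quantile. Each $\Phi$ has one of two forms:

**M1** $\Phi(X,x)=G(X,x)$, where $|G(X,x)-G(X,x')|\le K(X)|x-x'|$.

**M2** $\Phi(X,x)=\Psi(X)\mathbf 1\{h(X)\le x\}$.

We call $K$ or $|\Psi|$ the *envelope*. Their central limit theorem assumes that the envelope has a finite second moment.

To study all methods that use the model, we must say how a model is specified.

**Definition 1** A *program* is a finite list of instructions acting on $\theta$ and on independent uniform random variables on $[0,1]$. An instruction introduces a rational constant, adds two values, multiplies a value by a rational constant, or evaluates "if $a>0$ then $b$ else $c$". The length of the program in bits is denoted by $L$.

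Programs can express maxima, minima, Bernoulli inputs, and Boolean circuits. Our lower bounds carry over to any richer language.

Let $I=[-1,1]$. For $s=j+\beta$, with $j\ge0$ an integer and $0<\beta\le1$, let $\|\varphi\|_s$ be the Hölder norm on $I$. It is the sum of the suprema of $|\varphi|,\dots,|\varphi^{(j)}|$ and the $\beta$-Hölder constant of $\varphi^{(j)}$. All finite smoothness and moment indices below are rational, and $\Lambda$ is any fixed constant above a threshold that depends only on $s$.

For $s>0$ and $1<r\le\infty$, let $\mathcal M(s,r)$ be the class of programs that satisfy the following conditions.

**A0** The density $f$ exists and is at least $1/\Lambda$ on $I$, we have $|q|\le1/2$, and $F$ is continuously differentiable near $(q,0)$.

**A1** $Z(\cdot)$ is Lipschitz on $I$, with a random Lipschitz constant of $L^r$ norm at most $\Lambda$. The derivative $D$ exists almost surely, and its conditional $L^r$ norm given $Z(0)=x$ is at most $\Lambda$ for $x\in I$.

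**A2** $\partial_\theta F(\cdot\,;0)=-g$ on $I$, and $\|f\|_s,\|g\|_s\le\Lambda$.

The *target* of such a program is $q'(0)$. As in the analysis of the KB estimator, the smoothness in A2 concerns $x$ and not $\theta$.

**Definition 2** The *exponent* of a class is the infimum of the numbers $a\ge0$ for which there are a constant $c$ and a randomized algorithm with the following property. Given the text of any program in the class and $\varepsilon\in\{1/2,1/4,\dots\}$, the algorithm returns the target to within $\varepsilon$ with probability at least $2/3$, in expected time $O(L^c\varepsilon^{-a})$.

Exponent $a$ corresponds to the rate $n^{-1/a}$ at budget $n$, so the canonical rate has exponent 2. The algorithm may condition, integrate by parts, change the measure, or transform the code in any other way.

**Theorem 1** Assume SETH. Let $s>0$, $1<r\le\infty$, and

$$\kappa\doteq\frac r{r-1}+\frac1s,$$

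where the first term is 1 for $r=\infty$.

(i) The exponent of $\mathcal M(s,r)$ is at least $\kappa$. This remains true for the subclass in which $Z(\theta)$ is a maximum of affine functions, with nonnegative slopes, of $\theta$ and of independent Bernoulli and uniform variables.

(ii) If $s\ge1$ and $r\le2$, the exponent equals $\kappa$ and is attained by a KB estimator.

For $r=2$ and $s\ge1$ the optimal rate is thus $n^{-s/(2s+1)}$, which is $n^{-2/5}$ when $s=2$.

**Corollary 1** Assume SETH and let $s\ge1$. No algorithm generates, for every program in $\mathcal M(s,2)$ and every rational $x\in I$, unbiased estimators of $\partial_\theta F(x;0)$ and $f(x)$ with variance polynomial in $L$ and expected running time polynomial in $L$ and the length of $x$.

A similar result holds for the mean of a discontinuous sample performance. For $0\le\gamma\le1$, let $\mathcal N(s,\gamma)$ be the class of programs whose output $W(\theta)$ has a differentiable mean $\mu(\theta)$ and satisfies

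$$EW(\theta)^2\le\Lambda,\qquad E\big(W(\theta)-W(\theta')\big)^2\le\Lambda|\theta-\theta'|^\gamma,\qquad \|\mu'\|_s\le\Lambda$$

for $\theta,\theta'\in I$. The target is $\mu'(0)$.

**Theorem 2** Assume SETH, and let $s>0$ and $0\le\gamma\le1$. The exponent of $\mathcal N(s,\gamma)$ is $2+(2-\gamma)/s$. It is attained by finite differences with common random numbers.

For $s=2$ this gives the classical rates $n^{-1/3}$ when $\gamma=0$ and $n^{-2/5}$ when $\gamma=1$ (Glynn 1989, L'Ecuyer and Perron 1994).

Theorem 1 does not exclude the canonical rate when $D$ is bounded and $s\ge1$. The next result concerns that case.

**Definition 3** An *automatic method of order $t$* for the numerator or the denominator of (1) is a polynomial-time algorithm that receives a program, a precision $u$ in unary, and a string $X$ of polynomially many fair bits. It produces an estimator of form M1 by evaluating $G(X,x)$ at any given rational $x$, or one of form M2 by returning $\Psi(X)$ and $h(X)$. For every program in the class, the bias must be at most $2^{-u}$ throughout $I$, and the $L^t$ norm of the envelope must be at most $(L+u)^c$ for a fixed $c$.

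The bias allows for rounding. We do not require $h(X)$ to be the output of the given program.

**Theorem 3** Let $s\ge1$ and $t>s$. Suppose that an automatic method of order $t$ exists on $\mathcal M(s,\infty)$ for either the numerator or the denominator. Then, for every $\eta>0$, the satisfying assignments of a formula $\Gamma$ with $v$ variables can be counted exactly, with probability at least $2/3$, in time $2^{\eta v}\operatorname{poly}(|\Gamma|)$. If $s=1$, they can be counted in randomized polynomial time.

**Remark.** The second moment condition of Peng et al. (2017) is the case $t=2$, which covers $1\le s<2$. Every model used in the proof has an unbiased M2 estimator with a bounded weight, so the difficulty lies in computing one. Theorem 3 concerns the two forms and does not give a rate bound for arbitrary algorithms.

## 3 COMPLEXITY ANALYSIS

### 3.1 Preliminaries

Formulas are in conjunctive normal form, and $|\Gamma|\ge v$ denotes length. Algorithms run on an ordinary finite-precision random access machine with random bits.

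**Definition 4** SETH states that for every $\eta>0$ there is a clause width for which no bounded-error randomized algorithm decides satisfiability in time $O(2^{(1-\eta)v})$.

See Impagliazzo and Paturi (2001) and Calabro et al. (2009). The conclusion of Theorem 3 contradicts SETH. It also contradicts the much weaker hypothesis that randomized counting for clauses of width three requires exponential time (see Dell et al. 2014).

Fix an even integer $m\ge s+2$. Let $B$ be the sum of $m$ independent uniform variables on $[-1/2,1/2]$, with density $b$ and distribution function $\bar b$. Define

$$\omega(y)\doteq\sum_{j\in\mathbb Z}(-1)^jb(y-j).$$

**Lemma 1**

(i) $b$ is even and vanishes outside $[-m/2,m/2]$. Also $0\le b\le1$, $|b'|\le1$, and $b(0)>0$.

(ii) $\sum_jb(y-j)=1$, $|\omega|\le1$, and $\omega(y+1)=-\omega(y)$. The number $\omega(0)$ is positive and rational.

(iii) For $\varphi\in\{b,\bar b,\omega\}$ and $0<\delta\le1$, we have $\|\varphi(\cdot/\delta)\|_s\le C_s\delta^{-s}$.

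*Proof.* The function $b$ is the convolution of $\mathbf 1_{[-1/2,1/2]}$ with an even unimodal density bounded by one. This gives (i) and the first sentence of (ii). It is a piecewise polynomial with rational coefficients, and Poisson summation gives

$$\omega(0)=\sum_{l\in\mathbb Z}(\pi/2+\pi l)^{-m}>0.$$

All three functions in (iii) have bounded derivatives up to order $m-2\ge\lceil s\rceil$, so (iii) follows by scaling. □

The upper bounds use known estimators. We check that they hold uniformly over our classes.

**Lemma 2** For $s\ge1$ and $1<r\le2$, the exponent of $\mathcal M(s,r)$ is at most $\kappa$. For $s>0$, the exponent of $\mathcal N(s,\gamma)$ is at most $2+(2-\gamma)/s$.

*Proof.* Let $\hat q$ be the median of $n$ runs. By A0 and Chebyshev's inequality, $\hat q-q=O_p(n^{-1/2})$ uniformly over the class. Take a Lipschitz, rational, piecewise polynomial kernel $\chi$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. From $n$ further runs, form

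$$\hat g=\frac1{n\delta}\sum_{i=1}^nD_i\,\chi\Big(\frac{Z_i-\hat q}\delta\Big),$$

and define $\hat f$ in the same way with $D_i$ replaced by 1.

Condition on $\hat q\in[-3/4,3/4]$ and let $\delta\le1/4$. By A2, these estimate $g(\hat q)$ and $f(\hat q)$ with bias $O(\delta^s)$. By A1,

$$E\big|D\,\chi((Z(0)-\hat q)/\delta)/\delta\big|^r=O(\delta^{1-r}).$$

For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) give $E|\sum\zeta_i|^r\le2\sum E|\zeta_i|^r$. Since $f$ and $g$ are Lipschitz and $f\ge1/\Lambda$, we obtain

$$\hat g/\hat f-q'(0)=O_p\big(n^{-1/2}+\delta^s+(n\delta)^{-(r-1)/r}\big)$$

uniformly. Take $\delta$ to be a small multiple of $\varepsilon^{1/s}$ and $n$ a large multiple of $\varepsilon^{-\kappa}$.

For $\mathcal N(s,\gamma)$, average $\delta^{-1}\sum_{i=0}^{\lceil s\rceil}c_iW(i\delta)$, where the weights differentiate polynomials of degree at most $\lceil s\rceil$ exactly. The bias is $O(\delta^s)$. Because $\sum c_i=0$, the second moment is $O(\delta^{\gamma-2})$. Hence $O(\varepsilon^{-2-(2-\gamma)/s})$ runs suffice.

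It remains to account for finite precision. The tests of a program have at most $2^L$ patterns of outcomes. For each pattern, every computed value is affine in $(X,\theta)$, with rational coefficients of $O(L)$ bits. Therefore, outside an event of probability $2^{O(L)-u}$, rounding the inputs to $u$ bits changes no test and changes the output by at most $2^{O(L)-u}$. Outside such an event, $D$ is also the coefficient of $\theta$ in the pattern obtained at $\theta=2^{-u}$. Taking $u$ to be a large multiple of $L+\log(1/\varepsilon)$ makes these errors negligible, at a cost polynomial in $u$ per run. □

### 3.2 Main Results

We first encode a formula $\Gamma$ as a rare event. Fix an integer $k\ge2$, and add unused variables so that $k$ divides $v$. Split the variables into $k$ equal blocks, each of which has $N=2^{v/k}$ assignments. To each block $i$ and each assignment $y$ of that block, attach an independent Bernoulli variable $Y_{i,y}$ with mean $\rho=1/(4kN)$.

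Let $S_i=\sum_yY_{i,y}$ and $S=\sum_iS_i$. For a clause $C$, let $S_C$ be the sum of those $Y_{i,y}$ for which $y$ makes no literal of $C$ true. Define

$$E_0=\{S_i\le1\text{ for all }i,\ S<k\},\qquad E_1=\{S_i=1\text{ for all }i,\ S_C<k\text{ for all }C\}.$$

The event $E_1$ occurs exactly when the variables $Y_{i,y}$ select a satisfying assignment. So $p\doteq P(E_1)$ is $w$ times the number of satisfying assignments, where

$$w=\rho^k(1-\rho)^{kN-k}\ge\tfrac34(4k)^{-k}2^{-v}.\qquad\text{Also,}\quad p\le(4k)^{-k}. \tag{2}$$

The probability $\pi_0\doteq P(E_0)$ is at least $(1-\rho)^{kN}\ge3/4$. It is known explicitly: $\pi_0=(a_0+a_1)^k-a_1^k$, where $a_0=(1-\rho)^N$ and $a_1=N\rho(1-\rho)^{N-1}$.

**Lemma 3** Fix a class of programs and rational constants $\kappa>0$, $c_1>0$, and $p_1\in(0,1)$, and put $p_j=p_1^j$. Suppose that from $(\Gamma,k,j)$ one can write a program with the following properties:

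(i) it belongs to the class whenever $p\le p_j$;

(ii) its target is zero if $p=0$, and is at least $c_1p_j^{1/\kappa}$ if $p_{j+1}<p\le p_j$.

Suppose also that the time needed to write it is polynomial in $|\Gamma|$, $N$, and $j$, with degree independent of $k$. Then, under SETH, the exponent of the class is at least $\kappa$.

*Proof.* Suppose that an algorithm as in Definition 2 exists for some $a<\kappa$. Take $k$ large enough that $(4k)^{-k}\le p_1$. For each of the $O(v)$ indices $j\ge1$ with $p_j\ge w$, choose an admissible accuracy $\varepsilon_j$ that is at most $c_1p_j^{1/\kappa}/3$ and within a constant factor of this number.

Run the algorithm on the $j$th program, stopping it after ten times its expected-time bound. On a program in the class, it still succeeds with probability at least $2/3-1/10>1/2$. Take the median of $O(v)$ independent repetitions. With probability at least $2/3$, all medians belonging to programs in the class are then within $\varepsilon_j$ of their targets. Declare $\Gamma$ satisfiable if some median exceeds $3\varepsilon_j/2$.

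If $\Gamma$ is unsatisfiable, every program is in the class and has target zero, so the answer is correct. If $\Gamma$ is satisfiable, then $w\le p\le p_1$, so one of the indices has $p_{j+1}<p\le p_j$. Its median is at least $2\varepsilon_j$, and the answer is correct whatever happens at the other indices.

By (2), the total time is $2^{(C/k+a/\kappa)v}\operatorname{poly}(|\Gamma|)$, with $C$ independent of $k$. For large $k$ we have $C/k+a/\kappa<1$. This bound holds for every clause width, which contradicts SETH. □

We now construct the models for Theorem 1. Choose a power of two $\delta_1$ such that

$$\delta_1\le2/m,\qquad \delta_1^s\le b(0)/8,$$

and such that $\delta_1^s$ and $\delta_1^{s/(r-1)}$ are also powers of two. For $j\ge1$, set

$$\delta=\delta_1^j,\qquad p_j=\delta^{s\kappa},\qquad M=\delta^{-s/(r-1)},\qquad H=M+7,$$

where $M=1$ if $r=\infty$. Since $s\kappa=1+sr/(r-1)$,

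$$p_j\le\delta^{1+s},\qquad p_jM/\delta=\delta^s=p_j^{1/\kappa},\qquad p_jM^r=\delta\quad(r<\infty). \tag{3}$$

Let $V$ be uniform on the interval of length 8 for which

$$F_V(x)=\frac1{2\pi_0}+\frac x8,\qquad x\in I.$$

Then $-16/3\le V\le4$, $F_V(0)\le2/3$, and $F_V\ge3/8$ on $I$. With $V$, $B$, and the $Y_{i,y}$ independent, define

$$Z(\theta)=\max\Big\{V,\ \ H(S-k)+\delta B+\theta M,\ \ \max_i\big[(k+2)H(S_i-1)-H\big],\ \ \max_C\big[2H(S_C-k)+H\big]\Big\}. \tag{4}$$

This is a maximum of affine functions with nonnegative slopes. After a constant is added, it is the completion time of parallel work streams that are delayed by shared, independent risk events.

**Lemma 4** If $p\le p_j$, the model (4) belongs to $\mathcal M(s,r)$ and

$$q'(0)\ge\tfrac34\,b(0)\,(p/p_j)\,p_j^{1/\kappa}.$$

If $p=0$, then $q'(0)=0$.

*Proof.* Let $|\theta|\le1$, so that $|\delta B+\theta M|\le H-6$. There are four cases.

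- On $E_0$, the second entry of (4) is at most $-6$ and the last two are at most $-H$. Hence $Z=V$.
- On $E_1$, the last two entries are at most $-H$. Hence $Z=\max\{V,\delta B+\theta M\}$.
- If all $S_i=1$ and $E_1$ fails, the last entry equals $H$ and exceeds the second.
- If $S^*=\max_iS_i\ge2$, the second entry is at most $kH(S^*-1)+H-6$, while the third is at least $kH(S^*-1)+H$.

In the last two cases $Z\ge H$, and $Z$ does not depend on $\theta$. Thus $M\mathbf 1_{E_1}$ is a Lipschitz constant for $Z(\cdot)$, and $D=M\mathbf 1_{E_1}\mathbf 1\{\delta B>V\}$ almost surely. For $x\in I$,

$$F(x;\theta)=F_V(x)\Big[\pi_0+p\,\bar b\Big(\frac{x-\theta M}\delta\Big)\Big].$$

This function is continuously differentiable, and

$$f(x)=\frac{\pi_0+p\,\bar b(x/\delta)}8+\frac p\delta F_V(x)\,b(x/\delta),\qquad g(x)=\frac{pM}\delta F_V(x)\,b(x/\delta)=-\partial_\theta F(x;0).$$

By (3) and $\delta^s\le1/8$, we have $3/32\le f\le1/4$. Since $F_V$ is affine on $I$, Lemma 1(iii) and (3) bound $\|f\|_s$ and $\|g\|_s$ by a constant depending only on $s$. This proves A2.

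For $r<\infty$, the Lipschitz constant has $r$th moment $pM^r\le\delta$, and

$$E\big[|D|^r\mid Z(0)=x\big]=M^{r-1}\frac{g(x)}{f(x)}\le\frac{32}3\cdot\frac{pM^r}\delta\le\frac{32}3.$$

For $r=\infty$, both $D$ and the Lipschitz constant are at most one. This proves A1.

Next, $F(0;0)-1/2=pF_V(0)/2\in[0,p/3]$. The lower bound on $f$ gives $|q|\le4p\le4\delta^{1+s}\le1/2$, which proves A0. It also gives $|q|/\delta\le4\delta^s\le b(0)/2$, so $b(q/\delta)\ge b(0)/2$. By (1),

$$q'(0)\ge4\cdot\frac{pM}\delta\cdot\frac38\cdot\frac{b(0)}2,$$

which is the stated bound by (3). If $p=0$, then $g=0$. □

*Proof of* **Theorem 1**. The model (4), including the rational number $\pi_0$, can be written in the time required by Lemma 3. Lemma 4 verifies the other conditions with $c_1=3b(0)p_1/4$. This proves (i), and Lemma 2 then gives (ii). □

*Proof of* **Corollary 1**. Suppose such an algorithm exists. Estimate $q$ from $O(\varepsilon^{-2})$ runs, and average $\operatorname{poly}(L)\,\varepsilon^{-2}$ independent copies of each unbiased estimator at the estimated point. Since $f$ and $g$ are Lipschitz and $f\ge1/\Lambda$, the ratio in (1) is estimated to within $\varepsilon$ with probability at least $2/3$. The exponent of $\mathcal M(s,2)$ would then be at most 2, whereas it equals $2+1/s$. □

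*Proof of* **Theorem 2**. Lemma 2 gives the upper bound. For the lower bound, put $\kappa=2+(2-\gamma)/s$. Choose a power of two $\delta_1<1$ such that $\delta_1^s$ and $\delta_1^\gamma$ are powers of two. Set $\delta=\delta_1^j$, $p_j=\delta^{s\kappa}$, $M=\delta^{\gamma-1-s}$, and

$$W(\theta)=M\,\mathbf 1_{E_1}\mathbf 1\{\delta B\le\theta\}.$$

Then $p_jM^2=\delta^\gamma$ and $p_jM/\delta=\delta^s=p_j^{1/\kappa}$. If $p\le p_j$, we have $EW(\theta)^2\le1$ and

$$E\big(W(\theta)-W(\theta')\big)^2\le\delta^\gamma\min\{1,|\theta-\theta'|/\delta\}\le|\theta-\theta'|^\gamma.$$

Moreover, $\mu'(\theta)=(p/p_j)\,\delta^s\,b(\theta/\delta)$, whose Hölder norm is bounded by Lemma 1(iii). Lemma 3 applies with $c_1=b(0)p_1$. □

Theorem 3 needs a different argument. Smoothness limits how much one application of an automatic method can magnify a small signal. However, the resulting estimator is itself a program, so the method can be applied to it again.

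A *coin* is a Boolean circuit with fair random inputs and an output in $\{-1,1\}$, together with a *scale* $\sigma=2^{-i}\le1$. Its *value* is its mean divided by $\sigma$. Its *size* is the size of the circuit plus $i$. Under the assumptions of Theorem 3, put

$$\lambda\doteq\frac{t(s-1)}{s(t-1)}\in[0,1).$$

**Lemma 5** Under the assumptions of Theorem 3, fix a rational $\eta\in(0,1)$. A coin of size $\ell$, scale $\sigma$, and value in $[-1,1]$ can be transformed in time $\operatorname{poly}(\ell)$ into a coin whose value differs by at most $\eta$ and whose scale is at least $\sigma^\lambda/\operatorname{poly}(\ell)$.

*Proof.* Let $A$ be the mean of the coin, and let $\delta$ be the smallest power of two with $\delta^s\ge\sigma$. If $\delta>1/(m+2)$, then $\sigma$ is bounded below by a constant, and we return the coin unchanged. Assume from now on that $\delta\le1/(m+2)$.

*Step 1: a smooth model.* Let $\xi_1,\xi_2$ be independent tosses of the coin, and let $J'$ be independent and uniform on $\{-1/\delta,\dots,1/\delta-1\}$. With an independent $B$, define

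$$J=2J'+\mathbf 1\{\xi_1=-1\},\qquad Z(\theta)=\delta(J+B)+\theta\,\xi_1\xi_2. \tag{5}$$

This program has length $\operatorname{poly}(\ell)$ and $|D|=1$. For $-2/\delta\le j<2/\delta$,

$$P(J=j)=\frac\delta4\big(1+(-1)^jA\big),\qquad E[D\mid J=j]=(-1)^jA.$$

For $x\in I$, every $j$ with $b(x/\delta-j)\ne0$ lies in this range. Lemma 1(ii) therefore gives

$$f(x)=\frac{1+A\,\omega(x/\delta)}4,\qquad g(x)=\frac{A^2+A\,\omega(x/\delta)}4. \tag{6}$$

Since $|A|\le\delta^s\le1/2$, we have $f\ge1/8$, and both Hölder norms are bounded. The function $F(x;\theta)=E\,\bar b((x-\theta D)/\delta-J)$ is continuously differentiable, with $\partial_\theta F(\cdot\,;0)=-g$. Finally, $|Z(0)-2\delta J'|\le1/2$ and $P(J'<0)=1/2$, so $|q|\le1/2$. Thus (5) belongs to $\mathcal M(s,\infty)$.

*Step 2: magnifying the mean.* Apply the automatic method to (5) with precision $u$. After a change of sign in the case of the numerator, it gives an estimator $\Phi(x)=\Phi(X,x)$ of one of the two functions in (6). Define

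$$Q=\begin{cases}\big(\Phi(0)-\Phi(\delta)\big)/\delta&\text{for form M1},\\[4pt] \displaystyle\sum_{j=0}^{1/\delta-1}(-1)^j\big(\Phi(j\delta)-\Phi((j+1)\delta)\big)&\text{for form M2}.\end{cases}$$

For form M2, at most one summand is nonzero, and its index can be read from $h(X)$. So in both cases $Q$ is computable in polynomial time, and $|Q|$ is at most the envelope. Hence $E|Q|^t\le\Theta^t$, where $\Theta=(L+u)^c\ge1$.

Since $\omega(j)=(-1)^j\omega(0)$, equation (6) gives in both cases

$$\Big|EQ-\tau\frac A\sigma\Big|\le\frac{2^{1-u}}\delta,\qquad \tau\doteq\frac{\omega(0)\,\sigma}{2\delta}.$$

Here $\tau\le1$, and $\tau$ is within constant factors of $\sigma^{1-1/s}$. Choose $u=O(\ell)$ so that the error is at most $\eta\tau/3$.

*Step 3: a new coin.* Let $T$ be the smallest power of two with $T^{t-1}\ge3\Theta^t/(\eta\tau)$, and let $Q_T$ be $Q$ clipped to $[-T,T]$. Then

$$|EQ_T-EQ|\le\Theta^t/T^{t-1}\le\eta\tau/3.$$

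Let $\sigma'$ be the largest power of two not exceeding $\tau/T$. The new coin computes $Q_T$ and returns $+1$ with conditional probability $(1+\sigma'Q_T/\tau)/2$. We round this probability to a dyadic number with error at most $\eta\sigma'/6$.

At scale $\sigma'$, the value of the new coin is within $\eta/3$ of $EQ_T/\tau$, and hence within $\eta$ of $A/\sigma$. The coin is a polynomial-time function of fair bits, so its circuit can be written in polynomial time. Finally,

$$\sigma'\ge\frac\tau{2T}\ge\frac{\tau^{t/(t-1)}}{\operatorname{poly}(\ell)}\ge\frac{\sigma^\lambda}{\operatorname{poly}(\ell)}.\qquad\square$$

*Proof of* **Theorem 3**. Fix an integer $R\ge1$. Given a coin of scale $\sigma$ and value in $[-1/2,1/2]$, apply Lemma 5 successively $R$ times, with tolerance $1/(16R)$ each time. The values stay in $[-1,1]$ and change by at most $1/16$ in total. Because $R$ is fixed, the last coin has polynomial size and scale at least $\sigma^{\lambda^R}/\operatorname{poly}(\ell)$. By Hoeffding's inequality, tossing it estimates the original value to within $1/8$, with failure probability at most $1/(3v+6)$, in time $\sigma^{-2\lambda^R}\operatorname{poly}(\ell,v)$.

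Let $z$ be the fraction of assignments that satisfy $\Gamma$. Suppose we know a multiple $\hat z\in[0,1]$ of $\sigma$ with $|z-\hat z|\le\sigma$. Initially this holds with $\hat z=0$ and $\sigma=1$. Draw a uniform assignment $y$ and return $+1$ with probability

$$\frac12+\frac{\mathbf 1\{y\text{ satisfies }\Gamma\}-\hat z}4.$$

At scale $\sigma$, this coin has value $(z-\hat z)/(2\sigma)\in[-1/2,1/2]$. The preceding procedure therefore determines $z$ to within $\sigma/4$. Rounding to the nearest multiple of $\sigma/2$ in $[0,1]$ gives a new $\hat z$ with error at most $\sigma/2$.

After $v+2$ rounds, $2^vz$ is determined exactly with probability at least $2/3$. The total time is $2^{2\lambda^Rv}\operatorname{poly}(|\Gamma|)$. Choose $R$ with $2\lambda^R\le\eta$. If $s=1$, then $\lambda=0$, and $R=1$ gives polynomial time. □

**Remark.** To see that bounded weights exist for (5), let $\varphi$ be $f$ or $-g$ and write $Z=Z(0)$. Take $\Psi=\varphi'(Z)/f(Z)$ when $Z\in I$, $\Psi=\varphi(-1)/F(-1;0)$ when $Z<-1$, and $\Psi=0$ otherwise. Then $E[\Psi\mathbf 1\{Z\le x\}]=\varphi(x)$ on $I$. The weight is bounded by a constant because $s\ge1$, $f\ge1/8$, and $F(-1;0)\ge1/8$. It depends on the unknown mean $A$.

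## 4 EXAMPLES

The three estimators can be compared in closed form on the model (4). Let $r=2$, and let $p\le p_j$ be of the same order as $p_j=\delta^{2s+1}$. The CMC, GLR, and KB estimators of $g(x)$ are, respectively,

$$\frac M\delta\mathbf 1_{E_1}F_V(x)\,b(x/\delta),\qquad \frac M\delta\mathbf 1_{E_1}\frac{b'(B)}{b(B)}\mathbf 1\{Z(0)\le x\},\qquad \frac D\delta\,\chi\Big(\frac{Z(0)-x}\delta\Big).$$

The first two are unbiased on $I$ and have forms M1 and M2 with square-integrable envelopes. For each fixed model they converge at rate $n^{-1/2}$, in agreement with Peng et al. (2017).

At $x=q$, however, their variances are of order $pM^2/\delta^2$, that is, of order $1/\delta$. The variance of the KB estimator is also $O(1/\delta)$. The sensitivity is of order $\delta^s$, so all three need on the order of $\delta^{-2s-1}$ runs to detect it. This is the number of runs needed to observe $E_1$ once. Theorem 1 shows that, under SETH, no other use of the code improves this exponent for all formulas.

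Table 1 lists some special cases. The upper bound for $r=4$ follows from $\mathcal M(1,4)\subset\mathcal M(1,2)$.

| Class | Lower bound | Upper bound | Optimal rate |
|---|---|---|---|
| $\mathcal M(1,2)$ | $3$ | $3$ | $n^{-1/3}$ |
| $\mathcal M(2,2)$ | $5/2$ | $5/2$ | $n^{-2/5}$ |
| $\mathcal M(2,3/2)$ | $7/2$ | $7/2$ | $n^{-2/7}$ |
| $\mathcal M(1,4)$ | $7/3$ | $3$ | undetermined, slower than $n^{-1/2}$ |
| $\mathcal N(2,1)$ | $5/2$ | $5/2$ | $n^{-2/5}$ |
| $\mathcal N(2,0)$ | $3$ | $3$ | $n^{-1/3}$ |

Table 1: Bounds on the exponent of Definition 2. The lower bounds assume SETH, and rates are given up to factors $n^{o(1)}$.

## 5 CONCLUSION

Under SETH and the second moment and smoothness conditions of Section 2, knowing the model does not improve the worst-case exponent of kernel estimation for quantile sensitivities, or of finite differences for derivatives of means. A general guarantee of the rate $n^{-1/2}$ with polynomial constants must therefore use further assumptions, and for quantiles, continuity, monotonicity, and convexity together are not enough. The exact exponent remains open when the pathwise derivative has more than two conditional moments.
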